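# Universal Bayes consistency for arbitrary losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which loss functions admit a universally Bayes-consistent learner. To every bounded Borel loss, with no continuity, convexity or metric structure assumed, we attach a number $\Delta$ that depends on the loss alone. On any essentially separable metric space carrying an atomless measure, $\Delta$ is exactly the smallest asymptotic excess risk that a learner can guarantee. A 1-nearest-neighbor prototype rule attains it.

For a class of losses that includes all those semicontinuous or of Baire class one in the label, the criterion is explicit. Universal consistency is possible if and only if a single probability measure on the actions gives positive mass to the near-optimal actions of every label distribution. Among the consequences, compact prediction sets cannot be learned in Hilbert space, and some losses can be learned only with randomization.

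For unbounded metric losses and their powers, we characterize the hypothesis classes for which one hypothesis of finite risk suffices for Bayes consistency. Such a characterization was known only in the realizable case.

## 1. Introduction

Stone [16] proved in 1977 that a single rule can approach the Bayes risk under every distribution on $\mathbb R^d\times\{0,1\}$. This property is called *universal Bayes consistency* (UBC). Whether it can be achieved depends on the instance space and on the loss. Hanneke, Kontorovich, Sabato and Weiss [9] settled the role of the instance space for classification: a metric space admits a UBC classifier exactly when it is essentially separable.

The role of the loss is much less well understood. The known theorems give sufficient conditions, usually that the predictions form a separable space in a metric that controls the loss. Some condition is needed even for real labels. With instances in $[0,1]$, the loss $\mathbf 1[|a-y|\ge1]$ admits a UBC learner and the loss $\mathbf 1[|a-y|>1]$ does not. This paper finds the dividing line.

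**Main results.**

(i) For every bounded Borel loss we define its *defect* $\Delta$, which makes no reference to instances. A prototype rule has asymptotic excess risk at most $\Delta$ on every essentially separable metric space (Theorem 3.1). No learner guarantees less, even if it is told the marginal distribution, provided that this marginal is atomless (Theorem 4.1). Together with [9], this characterizes weak and strong UBC for all metric instance spaces and all nontrivial bounded Borel losses (Corollary 4.3 and Remark 4.4).

(ii) Call a loss *tame* if its strict sublevel sets in the label are $F_\sigma$. A tame loss has $\Delta=0$ exactly when it is *dominated*, meaning that one probability measure on the actions gives positive mass to the $\varepsilon$-optimal actions of every label distribution, for every $\varepsilon>0$ (Theorem 5.2). The statement becomes false if $F_\sigma$ is replaced by $G_\delta$.

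(iii) For a power of an unbounded metric, suppose only that some member of a hypothesis class has finite risk. Then Bayes consistency is possible if and only if the class has no *divergent tree* (Theorem 6.2). The noise is arbitrary, and no compactness of the class is required.

**Related work.** After [9], Györfi and Weiss [7] gave a simpler universally consistent rule, based on the Voronoi partition of a subsample. We use their partition. Hanneke [8], Tsir Cohen and Kontorovich [17], and Blanchard and Jaillet [4] treat separable label spaces with metric or nearly metric losses. Ciliberto, Rosasco and Rudi [6] treat losses that factor through a separable Hilbert space. The idea of taking candidate predictions from the observed labels comes from the MedNet algorithm of [17].

Our domination condition resembles the support condition of Schwartz [13] for posterior consistency. The new point here is its necessity. Learnability with uniform rates under general losses is studied in [14], and it can be independent of ZFC [2]. Hart [10] and Pestov [12] showed that the learners of [2] cannot be measurable, and Proposition 5.5 below exhibits a related phenomenon. The category argument of Section 5 uses a standard device from the theory of $\sigma$-ideals generated by closed sets [11, 15].

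The closest work to (iii) is that of Tsir Cohen, Hanneke and Kontorovich [18]. They answered the realizable case of a question from [17], using trees with diverging gaps and the game method of Bousquet et al. [5]. We follow that approach, and our lower bound adapts theirs. The additions are a tolerance in the tree, an unfolding of the game in the sense of [11, §21], and a selection step that works under noise.

**Paper outline.** Section 2 fixes the definitions. Section 3 presents the learning rule, and Section 4 proves the matching lower bound. Section 5 treats tame losses, and Section 6 treats unbounded metric losses. Section 7 lists what remains open. Auxiliary proofs are in the appendices.

## 2. Definitions and Notation

The instance space is a metric space $(\mathcal X,\rho)$ with its Borel $\sigma$-algebra. It is *essentially separable* (ES) if every probability measure on it is concentrated on a separable subspace. The label space $\mathcal Y$ and the action space $\mathcal A$ are nonempty Polish spaces. Until Section 6, the loss is a Borel function $\ell:\mathcal A\times\mathcal Y\to[0,1]$.

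Let $\mathcal P(\mathcal Y)$ be the Polish space of probability measures on $\mathcal Y$ with the weak topology. For $Q\in\mathcal P(\mathcal Y)$ and a probability measure $\lambda$ on $\mathcal A$, put
$$
L(a,Q)=\int\ell(a,y)\,dQ(y),\qquad L^*(Q)=\inf_aL(a,Q),\qquad L_\lambda(Q)=\operatorname*{ess\,inf}_{a\sim\lambda}L(a,Q).
$$
The functions $L$ and $L_\lambda$ are Borel, and $\lambda\ll\lambda'$ implies $L_{\lambda'}\le L_\lambda$. The sets $\{L^*<t\}$ are analytic, so $L^*$ is universally measurable.

A distribution $P$ on $\mathcal X\times\mathcal Y$ has marginals $\mu$ and $\nu$, and conditional label distributions $Q_x$. A measurable predictor $f:\mathcal X\to\mathcal A$ has risk $R(f)=\int L(f(x),Q_x)\,d\mu(x)$. The Bayes risk $R^*=\inf_fR(f)$ satisfies
$$
R^*=\int L^*(Q_x)\,d\mu(x).\tag{2.1}
$$
Indeed, an $\varepsilon$-optimal action can be chosen as a universally measurable function of $Q$ [3, Proposition 7.50]. This function agrees with a Borel one almost everywhere under the law of $Q_X$.

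A *learner* is a sequence of maps
$$
\hat f_n:[0,1]\times(\mathcal X\times\mathcal Y)^n\times\mathcal X\to\mathcal A .
$$
The first argument is a uniform random seed, shared by all $n$. We require that for every $\mu$ these maps be jointly measurable once the instances are restricted to a suitable set of full $\mu$-measure. We also write $\hat f_n$ for the predictor obtained from an i.i.d. sample $(X_i,Y_i)_{i\le n}$. The learner is *weakly UBC* if $\mathbb ER(\hat f_n)\to R^*$ for every $P$. It is *strongly UBC* if $R(\hat f_n)\to R^*$ almost surely for every $P$.

**Definition 2.1.** A *proposal rule* is a sequence $\kappa=(\kappa_k)_{k\ge0}$ of Markov kernels from $\mathcal Y^k$ to $\mathcal A$. For $\nu\in\mathcal P(\mathcal Y)$ let
$$
\kappa[\nu]=\sum_{k\ge0}2^{-k-1}\int\kappa_k(y_1,\dots,y_k)\,d\nu^k .
$$
For a probability measure $\Pi$ on $\mathcal P(\mathcal Y)$, write $\bar\Pi=\int Q\,d\Pi(Q)$. Define
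$$
\Delta(\kappa)=\sup_\Pi\int\big(L_{\kappa[\bar\Pi]}(Q)-L^*(Q)\big)\,d\Pi(Q),\qquad \Delta=\inf_\kappa\Delta(\kappa).
$$
We call $\Delta$ the *defect* of the loss.

Thus a proposal rule sees only labels pooled from a population of label distributions. It needs only a positive chance of suggesting a good action for a new member of that population. The infimum defining $\Delta$ is attained, because a countable mixture of proposal rules is at least as good as each of its components.

The loss is *nontrivial* if $s\mapsto L^*((1-s)Q_0+sQ_1)$ fails to be affine on $[0,1]$ for some $Q_0,Q_1$.

## 3. A prototype rule attains the defect

The rule below generates a short list of actions from the first few labels. It then chooses the empirically best one in each Voronoi cell.

> **Algorithm 1.** *Input:* a proposal rule $\kappa$ and a sample $(X_i,Y_i)_{i\le n}$.
>
> 1. Let $m=\lfloor\sqrt n\rfloor$. Form the Voronoi partition of $X_1,\dots,X_m$, breaking ties by index.
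> 2. Cut the label sequence into consecutive blocks of independent lengths $k_1,k_2,\dots$, where $\mathbb P[k_j=k]=2^{-k-1}$. Draw $a_j$ from $\kappa_{k_j}$ applied to block $j$. Use the same random choices for every $n$.
> 3. Let $J_n$ be the largest $J\le m$ with $k_1+\dots+k_J\le m$.
> 4. In each cell, predict the first of $a_1,\dots,a_{J_n}$ that minimizes the total loss on the examples with index $i>m$ in that cell. If $J_n=0$, predict a fixed action.

The metric is jointly measurable on separable subspaces, so this is a learner on every ES space.

**Theorem 3.1.** *Let $\mathcal X$ be ES. For every proposal rule $\kappa$ and every $P$, Algorithm 1 satisfies*
$$
\limsup_{n\to\infty}R(\hat f_n)\le\int L_{\kappa[\nu]}(Q_x)\,d\mu(x)\le R^*+\Delta(\kappa)\qquad\text{almost surely.}
$$

*Proof.* The second inequality follows from (2.1) by taking $\Pi$ to be the law of $Q_X$, for which $\bar\Pi=\nu$. We prove the first by bounding the estimation and approximation errors separately.

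Let $\mathcal F_n$ consist of the predictors that are constant on the cells and take values in $\{a_1,\dots,a_{J_n}\}$. This class has at most $m^m$ elements and is determined by the seed and the first $m$ examples. The algorithm minimizes the empirical risk over $\mathcal F_n$ on the remaining examples. By Hoeffding's inequality, the probability that some empirical risk deviates from its mean by more than $\varepsilon$ is at most $2m^me^{-2(n-m)\varepsilon^2}$. This is summable in $n$, and $J_n\to\infty$ almost surely. Hence
$$
R(\hat f_n)-\min_{f\in\mathcal F_n}R(f)\to0\qquad\text{almost surely.}
$$

The actions $a_j$ are i.i.d. with law $\lambda=\kappa[\nu]$. Put $g_j(x)=L(a_j,Q_x)$. By Fubini's theorem, almost surely $\inf_jg_j(x)=L_\lambda(Q_x)$ for $\mu$-almost every $x$. Almost surely, too, the sequence $(X_i)$ is dense in the support of $\mu$, which has full measure. Fix an outcome with these properties.

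Fix $J$ and $\varepsilon>0$. Lipschitz functions are dense in $L^1(\mu)$ [9, Lemma A.1], so there are Lipschitz $\tilde g_j:\mathcal X\to[0,1]$ with $\int|g_j-\tilde g_j|\,d\mu\le\varepsilon/J$. Let $c_m(x)$ be the prototype of the cell containing $x$. Let $f(x)=a_j$, where $j\le J$ is the first minimizer of $\tilde g_j(c_m(x))$. For large $n$ we have $f\in\mathcal F_n$, and
$$
R(f)\le\int\min_{j\le J}g_j\,d\mu+2\sum_{j\le J}\int|g_j(x)-\tilde g_j(c_m(x))|\,d\mu(x).
$$
Since $c_m(x)\to x$ almost everywhere, the last term has limit superior at most $2\varepsilon$. Let $\varepsilon\to0$ and then $J\to\infty$. ∎

## 4. No learner improves on the defect

A learner may use the instances in ways that a proposal rule cannot. The next theorem shows that this does not help it to discover good actions.

**Theorem 4.1.** *Let $\mu$ be an atomless probability measure on $\mathcal X$, and let $0\le\delta<\Delta$. For every learner there is a distribution $P$ with marginal $\mu$ such that, almost surely,*
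$$
R(\hat f_n)>R^*+\delta\qquad\text{for all }n\ge1 .
$$

The idea is to hide the conditional distributions along the path of a Gaussian process. At finitely many points, the values of the path have the same null sets as independent variables. Yet the path is a measurable function of the instance, so the Bayes predictor can use it.

*Proof.* Restrict to a set of full measure on which the learner is jointly measurable.

*Step 1: a proposal rule.* For $n\ge1$, let $\kappa_n(y_1,\dots,y_n)$ be the law of the action predicted at $X_0$ from the sample $(X_i,y_i)_{i\le n}$, where $X_0,\dots,X_n$ are i.i.d. with law $\mu$. Choose $\kappa_0$ arbitrarily. Since $\Delta(\kappa)>\delta$, there is a $\Pi$ such that $\lambda=\kappa[\bar\Pi]$ satisfies
$$
\int(L_\lambda-L^*)\,d\Pi>\delta.\tag{4.1}
$$
Let $\gamma$ be the standard normal law, and choose a Borel map $\psi:\mathbb R\to\mathcal P(\mathcal Y)$ that sends $\gamma$ to $\Pi$.

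*Step 2: a null set.* For $\mathbf x=(x_0,\dots,x_n)$ and $\mathbf z=(z_0,\dots,z_n)\in\mathbb R^{n+1}$, train the learner on $(x_i,Y_i)_{1\le i\le n}$ with independent labels $Y_i\sim\psi(z_i)$. Let
$$
\beta_n(\mathbf x,\mathbf z)=\mathbb P\Big[L\big(\hat f_n(x_0),\psi(z_0)\big)<L_\lambda(\psi(z_0))\Big].
$$
Suppose $(\mathbf x,\mathbf z)$ is drawn from $\mu^{n+1}\otimes\gamma^{n+1}$. Then the labels are i.i.d. with law $\bar\Pi$ and independent of the instances. The action $\hat f_n(x_0)$ is therefore independent of $z_0$, and its law is $\int\kappa_n\,d\bar\Pi^n\ll\lambda$. By the definition of the essential infimum,
$$
\beta_n=0\qquad(\mu^{n+1}\otimes\gamma^{n+1})\text{-almost everywhere.}\tag{4.2}
$$

*Step 3: the distribution.* Since $\mu$ is atomless, there is a measurable $\tau:\mathcal X\to[0,1]$ that sends $\mu$ to Lebesgue measure. Let $W$ be the continuous centered Gaussian process on $[0,1]$ with covariance $e^{-|s-t|}$. Let $P_W$ have marginal $\mu$ and conditional distributions
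$$
Q_x=\psi(W_{\tau(x)}).
$$
For $\mu^{n+1}$-almost every $\mathbf x$ the times $\tau(x_i)$ are distinct. The vector $(W_{\tau(x_i)})_{i=0}^n$ then has a density with respect to $\gamma^{n+1}$. So (4.2) and Fubini's theorem give
$$
\mathbb E_W\int\beta_n\big(\mathbf x,(W_{\tau(x_i)})_{i=0}^n\big)\,d\mu^{n+1}(\mathbf x)=0 .
$$
Consequently, for almost every $W$, the learner trained on $P_W$ almost surely satisfies
$$
R(\hat f_n)\ge\int L_\lambda(Q_x)\,d\mu(x)\qquad\text{for all }n.\tag{4.3}
$$

For each fixed $x$, the random measure $Q_x$ has law $\Pi$. By (4.1), with positive probability over $W$ we have $\int(L_\lambda-L^*)(Q_x)\,d\mu>\delta$. Choose such a $W$ for which (4.3) also holds, and apply (2.1). ∎

To handle spaces that are not ES, we use a calibration argument in the style of [1]. It is proved in Appendix A.

**Lemma 4.2.** *If a nontrivial loss admits a weakly UBC learner on $\mathcal X$, then so does binary classification.*

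By [9, Section 4], a metric space that is not ES has no weakly UBC binary classifier, even a randomized one. Combining this with Theorems 3.1 and 4.1 gives the characterization.

**Corollary 4.3.** *Let $\mathcal X$ be a metric space carrying an atomless probability measure, and let $\ell$ be a nontrivial bounded Borel loss. The following are equivalent.*

1. *Some learner is weakly UBC.*
2. *Algorithm 1, with a suitable proposal rule, is a strongly UBC learner.*
3. *$\mathcal X$ is ES and $\Delta=0$.*

*If $\mathcal X$ is assumed to be ES, nontriviality is not needed.*

**Remark 4.4.** On the remaining ES spaces, every measure has countable support. There, weak and strong UBC are both equivalent to the existence of a $\kappa$ with $L_{\kappa[Q]}(Q)=L^*(Q)$ for all $Q$. For necessity, a consistent learner run at one fixed instance is such a proposal rule. For sufficiency, run Algorithm 1 separately at each observed instance, and use the first inequality of Theorem 3.1 with bounded convergence.

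## 5. Domination is necessary for tame losses

The definition of $\Delta$ ranges over all ways of turning labels into proposals. We now show that, under a mild regularity condition, looking at the labels is of no use.

**Definition 5.1.** The loss is *tame* if $\{y:\ell(a,y)<s\}$ is an $F_\sigma$ set for all $a$ and $s$. It is *dominated* if some probability measure $\lambda$ on $\mathcal A$ satisfies $L_\lambda=L^*$, that is,
$$
\lambda\{a:L(a,Q)<L^*(Q)+\varepsilon\}>0\qquad\text{for all }Q\text{ and all }\varepsilon>0 .
$$

Any loss that is semicontinuous in $y$, or a pointwise limit of continuous functions of $y$, is tame. Tameness asks nothing about the dependence on $a$.

**Theorem 5.2.** *For a tame loss,*
$$
\Delta=\min_\lambda\sup_Q\big(L_\lambda(Q)-L^*(Q)\big).\tag{5.1}
$$
*Hence, on an ES space carrying an atomless measure, a tame loss admits a weakly or strongly UBC learner if and only if it is dominated.*

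### 5.1. Preliminaries

We use three classical results.

- *Kuratowski–Ulam* [11, Theorem 8.41]. A Borel subset of a product of two Polish spaces is meager if all its sections in one direction are meager.
- *Mycielski* [11, Theorem 19.1]. Let $Z$ be a nonempty Polish space without isolated points, and let $B_k\subseteq Z^{k+1}$ be meager for $k\ge0$. There is a Cantor set $K\subseteq Z$ such that no tuple of distinct points of $K$ lies in any $B_k$.
- *Saint Raymond* [11, Theorem 35.45]. In a product of Polish spaces, a Borel set with $F_\sigma$ sections is a countable union of Borel sets with closed sections.

Tameness enters only through the next lemma, which is proved in Appendix A.

**Lemma 5.3.** *For a tame loss, $\{Q:L_\lambda(Q)<s\}$ is $F_\sigma$ for every $\lambda$ and $s$.*

### 5.2. Proof of Theorem 5.2

Let $\Delta_0$ denote the right side of (5.1). The minimum is attained, again by taking a countable mixture. Proposal rules that ignore the labels show that $\Delta\le\Delta_0$. Fix a proposal rule $\kappa$ and $0\le\delta<\Delta_0$. We show that $\Delta(\kappa)\ge\delta$.

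*Step 1: a level that no measure serves.* Put $\mathcal Q_t=\{Q:L^*(Q)<t\}$. Suppose that for every rational $t$ some $\lambda_t$ satisfies $L_{\lambda_t}<t+\delta$ on $\mathcal Q_t$. A mixture $\lambda$ of all the $\lambda_t$ would then satisfy $L_\lambda\le L^*+\delta$, contradicting $\delta<\Delta_0$. Fix a $t$ for which no $\lambda_t$ exists, and let $s=t+\delta$.

Call a subset of $\mathcal P(\mathcal Y)$ *served* if $L_\lambda<s$ on it for some $\lambda$. Countable unions of served sets are served, and $\mathcal Q_t$ is not served.

*Step 2: a space in which served sets are meager.* The set $\mathcal Q_t$ is analytic and nonempty, so it is the range of a continuous map $\xi\mapsto Q^\xi$ on $\mathbb N^{\mathbb N}$. Let $U$ be the union of all basic open sets whose image is served. The image of $U$ is served, so the closed set $Z=\mathbb N^{\mathbb N}\setminus U$ is nonempty.

No nonempty relatively open subset of $Z$ has a served image. Indeed, if $V$ is basic open and $V\cap Z$ has a served image, then so does $V$, and hence $V\subseteq U$. Every single point of $\mathcal Q_t$ is served by a point mass, so $Z$ has no isolated points. For every $\lambda$, the set
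$$
\{\xi\in Z:L_\lambda(Q^\xi)<s\}\tag{5.2}
$$
has empty interior in $Z$. It is $F_\sigma$ by Lemma 5.3, and therefore meager.

*Step 3: a Cantor set whose members do not help one another.* For $\xi_1,\dots,\xi_k\in Z$, let
$$
\lambda_{\xi_1\dots\xi_k}=\int\kappa_k(y_1,\dots,y_k)\,dQ^{\xi_1}(y_1)\cdots dQ^{\xi_k}(y_k).
$$
Define the Borel set
$$
B_k=\big\{(\xi_0,\dots,\xi_k)\in Z^{k+1}:\ \lambda_{\xi_1\dots\xi_k}\{a:L(a,Q^{\xi_0})<s\}>0\big\}.
$$
Its sections in the variable $\xi_0$ have the form (5.2), so $B_k$ is meager by the Kuratowski–Ulam theorem. Let $K$ be the Cantor set given by Mycielski's theorem. Let $\pi$ be an atomless probability measure on $K$, and let $\Pi$ be its image under $\xi\mapsto Q^\xi$. Then
$$
\kappa[\bar\Pi]=\sum_k2^{-k-1}\int\lambda_{\xi_1\dots\xi_k}\,d\pi^k .
$$
Fix $\xi_0\in K$. For $\pi^k$-almost every $(\xi_1,\dots,\xi_k)$, the points $\xi_0,\dots,\xi_k$ are distinct, so this tuple lies outside $B_k$. Hence $\kappa[\bar\Pi]$ gives no mass to $\{a:L(a,Q^{\xi_0})<s\}$. Thus
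$$
L_{\kappa[\bar\Pi]}(Q^{\xi_0})\ge t+\delta>L^*(Q^{\xi_0})+\delta .
$$
Integrating over $\xi_0$ gives $\Delta(\kappa)\ge\delta$. This proves (5.1), and the last assertion follows from Corollary 4.3. ∎

### 5.3. Consequences and limits

If $\ell$ is upper semicontinuous in the action, then so is $L(\cdot,Q)$, by Fatou's lemma. Any $\lambda$ of full support then dominates the loss. This covers $\mathbf 1[|a-y|\ge1]$ on the real line.

By contrast, the tame loss $\mathbf 1[|a-y|>1]$ has $\Delta\ge1/2$. Under the uniform distribution on $\{u-1,u+1\}$, the action $u$ has expected loss $0$ and every other action has expected loss at least $1/2$. No $\lambda$ has an atom at every $u$.

A less elementary example concerns prediction sets for functional responses. Let $\mathcal Y=\ell_2$, let $\mathcal A$ be the space of its nonempty compact subsets with the Hausdorff metric, and let $\ell(K,y)=\mathbf 1[y\notin K]$. Probability measures on $\ell_2$ are tight, so $L^*=0$ and the Bayes risk is always zero.

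**Corollary 5.4.** *The compact prediction set loss has $\Delta=1$. Thus for every learner, every atomless $\mu$ and every $\varepsilon>0$, there is a distribution with marginal $\mu$ under which the coverage is almost surely below $\varepsilon$ at all sample sizes.*

*Proof.* The loss is tame. Any $\lambda$ is concentrated on countably many compact families of compact sets, and the union of each such family is compact. Since $\ell_2$ is not $\sigma$-compact, some $y$ lies outside all these unions. The point mass $Q$ at $y$ has $L_\lambda(Q)=1$. Apply Theorems 5.2 and 4.1. ∎

The usual method of averaging over one fixed random choice of $P$ cannot prove this corollary. For any such choice the averaged label distribution is tight, so a constant predictor has small average risk.

The conventions in Theorem 5.2 all matter. The following is proved in Appendix B.

**Proposition 5.5.** *Let $\mathcal X=[0,1]$.*

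1. *There is a tame loss with a strongly UBC learner such that every deterministic learner has excess risk $1$ at all sample sizes under some $P$.*
2. *There is a Borel loss with $G_\delta$ strict sublevel sets that is not dominated but has a strongly UBC learner.*
3. *Under the Continuum Hypothesis, the loss of Corollary 5.4 has a strongly UBC rule that is universally measurable in the labels.*

## 6. Unbounded metric losses

In this section $\mathcal X$ is Polish, $(\mathcal Y,d)$ is a complete separable metric space, $\mathcal A=\mathcal Y$, and $\ell=d^p$ for some $p\ge1$. This includes absolute and squared error. As in [5], learners and predictors need only be universally measurable, and risks may be infinite.

The usual moment condition says that a constant predictor has finite risk. We replace the constants by a class $\mathcal H=\{h_\theta:\theta\in\Theta\}$, where $\Theta$ is a nonempty Polish space and $(\theta,x)\mapsto h_\theta(x)$ is Borel. Let $\mathcal P_{\mathcal H}$ be the set of distributions under which some $h\in\mathcal H$ has finite risk. For $b=(b_0,b_1,\dots)\in\{0,1\}^{\mathbb N}$, write $b|k=(b_0,\dots,b_{k-1})$.

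**Definition 6.1.** A *divergent tree* for $\mathcal H$ assigns to each finite binary string $u$ a point $x_u$ and labels $y_u^0,y_u^1$ with $d(y_u^0,y_u^1)\ge2^{|u|}$, so that for every $b\in\{0,1\}^{\mathbb N}$ some $h\in\mathcal H$ satisfies
$$
d\big(h(x_{b|k}),y_{b|k}^{b_k}\big)\le1\qquad\text{for all }k\ge0 .
$$

**Theorem 6.2.** *If $\mathcal H$ has no divergent tree, some learner satisfies $R(\hat f_n)\to R^*$ almost surely for every $P\in\mathcal P_{\mathcal H}$. If $\mathcal H$ has a divergent tree, then for every learner there is a $P\in\mathcal P_{\mathcal H}$ under which, almost surely, $R(\hat f_n)=\infty$ for all $n$.*

**Remark 6.3.** The criterion differs from the realizable one. The functions $x\mapsto\theta x$ on $\mathbb R$ are identified from one noiseless example with $x\ne0$, but they have a divergent tree. Given a nondegenerate compact interval $I_u$ of slopes, choose distinct interior points $\theta^0,\theta^1$ and $x_u\ge2^{|u|}/|\theta^0-\theta^1|$. Put $y_u^i=\theta^ix_u$ and $I_{ui}=\{\theta\in I_u:|\theta-\theta^i|\le1/x_u\}$. The intervals along each branch have a common point.

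### 6.1. A divergent tree prevents learning

Let $P_b$ give mass $2^{-k-1}$ to $(x_{b|k},y_{b|k}^{b_k})$ for each $k\ge0$. Some hypothesis has risk at most $1$, so $P_b\in\mathcal P_{\mathcal H}$.

Draw $b$ uniformly, and generate the sample from independent depths $k_1,\dots,k_n$. Condition on the seed, the depths and $b_0,\dots,b_N$, where $N=\max_ik_i$. This fixes $\hat f_n$. For each $k>N$, given $b|k$, the triangle inequality shows that
$$
d\big(\hat f_n(x_{b|k}),y_{b|k}^{b_k}\big)\ge2^{k-1}
$$
with probability at least $1/2$. Almost surely this happens for infinitely many $k$, and each such $k$ contributes at least $1/4$ to the risk. By Fubini's theorem, almost every $b$ has the required property. ∎

### 6.2. Learning in the absence of a divergent tree

It is enough to find one predictor of finite risk. The following lemma, proved in Appendix C, does the rest.

**Lemma 6.4.** *There is a measurable procedure that takes a predictor $g$ and the examples with indices in $(n/2,n]$, and returns a predictor $f_n^g$. If $g$ is fixed and $R(g)<\infty$, then $R(f_n^g)\to R^*$ almost surely.*

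**The game.** After reparametrizing, assume $\Theta=\mathbb N^{\mathbb N}$. Fix an enumerated countable dense set $D\subseteq\mathcal Y$, with the discrete topology. Borel sets are projections of closed sets, so there is a closed $F\subseteq\Theta\times\mathcal X\times D\times\mathbb N^{\mathbb N}$ such that
$$
d(h_\theta(x),y)\le1\iff(\theta,x,y,v)\in F\text{ for some }v .
$$
In round $k=0,1,\dots$, Player I plays $(x_k,y_k^0,y_k^1)\in\mathcal X\times D^2$ together with $k+1$ integers. These integers are read as the digit $\theta(k)$ and the digits $v_j(k-j-1)$ for $j<k$. Player II answers with a bit $b_k$. Player I wins if, for every $k$,
$$
d(y_k^0,y_k^1)\ge2^k\quad\text{and}\quad(\theta,x_k,y_k^{b_k},v_k)\in F .
$$

The winning set of Player II is Borel. Since $F$ is closed, each win of Player II is decided after finitely many rounds. Such a game, with Polish move spaces for I and countable ones for II, is determined, and if II wins then II has a universally measurable winning strategy [5, Theorem B.1]. The moves of a winning strategy for Player I would form a divergent tree. So Player II has a universally measurable winning strategy $\sigma$.

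**Predictors from positions.** A *position* $\mathsf p$ of length $k$ consists of the first $k$ moves of Player I and the integers of the next move. Player II's answers are given by $\sigma$. Call $y\in D$ *rejected at* $(\mathsf p,x)$ if there are $y^0,y^1\in D$ with $d(y^0,y^1)\ge2^k$ such that $\sigma$ answers the move $(x,y^0,y^1)$ with a bit $b$ for which $y^b=y$.

Any two unrejected labels are at distance less than $2^k$. Let $g_{\mathsf p}(x)$ be the first unrejected label, or a fixed label if there is none. This is universally measurable in $(\mathsf p,x)$.

**Lemma 6.5.** *For every $h\in\mathcal H$ and $S\subseteq\mathcal X$ there is a position $\mathsf p$, with all its instances in $S$, such that $\sup_{x\in S}d(g_{\mathsf p}(x),h(x))<\infty$.*

*Proof.* Let $h=h_\theta$. Player I reveals the true digits of $\theta$, and of the sequences $v_j$ chosen below. Suppose that at the current position some $x\in S$ has a rejected label $y$ with $d(h(x),y)\le1$. Player I then makes the move that witnesses the rejection, and $\sigma$ selects $y$. Player I chooses $v_k$ with $(\theta,x,y,v_k)\in F$, to be revealed in later rounds.

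If this continued forever, Player I would beat $\sigma$. So we reach a position $\mathsf p$, of some length $k$, at which no label within distance $1$ of $h(x)$ is rejected, for any $x\in S$. Such labels exist because $D$ is dense. Hence $d(g_{\mathsf p}(x),h(x))\le2^k+1$ on $S$. ∎

**The learner.** A position whose instances come from the sample has a finite code, consisting of sample indices, elements of $D$ and integers. List the codes so that each occurs infinitely often and the $i$th uses only $X_1,\dots,X_i$. Let $g_i$ be the corresponding predictor, and let $\hat R_m$ denote empirical risk on the first $m$ examples. Define
$$
i_n=\min\Big\{i\le n:\ \max_{m\le n}\hat R_m(g_i)\le i\Big\},
$$
with $i_n=1$ if the set is empty. The learner returns $f_n^{g}$ with $g=g_{i_n}$.

Let $h\in\mathcal H$ have finite risk. By the strong law, almost surely $\sup_m\hat R_m(h)<\infty$. Lemma 6.5 with $S=\{X_1,X_2,\dots\}$ then gives a code whose predictor also has bounded empirical risks. That code occurs infinitely often, so there is a least $i_*$ with $\sup_m\hat R_m(g_{i_*})\le i_*$. Every smaller index is eventually excluded, so $i_n=i_*$ for all large $n$.

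For each fixed $i$, condition on $X_1,\dots,X_i$. The strong law gives $\hat R_m(g_i)\to R(g_i)\in[0,\infty]$ almost surely. Lemma 6.4 gives $R(f_n^{g_i})\to R^*$ almost surely on the event $R(g_i)<\infty$. These statements hold simultaneously for all $i$. In particular $R(g_{i_*})\le i_*$, and the risk of the learner converges to $R^*$. This completes the proof of Theorem 6.2. ∎

## 7. Discussion

For metric instance spaces with an atomless measure and nontrivial bounded losses, universal Bayes consistency splits into two independent conditions. The space must be essentially separable, and the loss must have defect zero. When both hold, a nearest-prototype rule succeeds. For tame losses, its candidate actions can be drawn before any data are seen.

Several questions remain. For losses that are not tame, our criterion removes the instances but still ranges over proposal rules, and we do not have a more explicit form. We have not characterized the losses learnable by deterministic rules, which Proposition 5.5 shows to be a strictly smaller class. We also do not know whether part 3 of that proposition holds in ZFC. Finally, unbounded losses other than powers of a metric, such as the logarithmic loss, are not covered.

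## Appendix A. Auxiliary lemmas for Sections 4 and 5

### A.1. Proof of Lemma 4.2

Choose $Q_0,Q_1$ so that $\varphi(s)=L^*(Q_s)$ is not affine, where $Q_s=(1-s)Q_0+sQ_1$. The function $\varphi$ is concave and Lipschitz, so $\varphi'(1-)<\varphi'(0+)$. For all but countably many $c$ between these numbers, $\chi(s)=\varphi(s)-cs$ has a unique maximizer $s_0$, and $0<s_0<1$. Fix such a $c$, and put $r=\min(s_0,1-s_0)$.

Given binary examples $(X_i,B_i)$, draw $Y_i\sim Q_{s_0+r(2B_i-1)}$ and run the learner for $\ell$. With $\eta(x)=\mathbb P[B=1\mid X=x]$, the conditional label distribution at $x$ is $Q_{s(x)}$, where $s(x)=s_0+r(2\eta(x)-1)$. If the learner predicts $a$ at $x$, classify $x$ as $1$ exactly when the affine function $s\mapsto L(a,Q_s)-cs$ has negative slope.

Suppose that $|2\eta(x)-1|\ge\varepsilon$ and this decision differs from the Bayes decision. Then the affine function is at least as large at $s(x)$ as at $s_0$, where it is at least $\chi(s_0)$. Hence
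$$
L(a,Q_{s(x)})-L^*(Q_{s(x)})\ge\chi(s_0)-\chi(s(x))\ge c_\varepsilon,
$$
where $c_\varepsilon=\chi(s_0)-\max\{\chi(s_0-r\varepsilon),\chi(s_0+r\varepsilon)\}>0$. By (2.1), the excess classification error is at most $\varepsilon+(R(\hat f_n)-R^*)/c_\varepsilon$. Take expectations, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

### A.2. Proof of Lemma 5.3

Fix $a$. For rational $q\in(0,1]$, write $\{y:\ell(a,y)<q\}=\bigcup_iF_{q,i}$ with $F_{q,i}$ closed. The function equal to $q$ on $F_{q,i}$ and to $1$ elsewhere is lower semicontinuous, and $\ell(a,\cdot)$ is the infimum of these functions. Taking finite minima, we get lower semicontinuous $u_m\downarrow\ell(a,\cdot)$. Therefore
$$
\{Q:L(a,Q)<s\}=\bigcup_{m,j}\Big\{Q:\int u_m\,dQ\le s-1/j\Big\}
$$
is $F_\sigma$.

By Saint Raymond's theorem, $\{(a,Q):L(a,Q)<s\}=\bigcup_mG_m$, where each $G_m$ is Borel and has closed sections in $Q$. Then
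$$
\{Q:L_\lambda(Q)<s\}=\bigcup_{m,j}\big\{Q:\lambda\{a:(a,Q)\in G_m\}\ge1/j\big\}.
$$
If $Q_n\to Q$, then $\limsup_n\mathbf 1_{G_m}(a,Q_n)\le\mathbf 1_{G_m}(a,Q)$ for every $a$. By Fatou's lemma, each set on the right is closed. ∎

## Appendix B. Proof of Proposition 5.5

**Part 1.** Let $\mathcal Y$ be the circle $\mathbb T$, and let $C_j\subseteq\mathbb T$ be closed and nowhere dense with measure at least $1-1/j$. An action is a pair $(u,j)$ with $u\in\mathbb T$ and $j\ge1$. Put $\ell((u,j),y)=\mathbf 1[y\notin u+C_j]$.

This loss is tame, and $\int L((u,j),Q)\,du\le1/j$ for every $Q$. So $L_\lambda=L^*=0$ when $\lambda$ is the product of Lebesgue measure with positive weights on $j$. Theorem 3.1 gives a strongly UBC learner.

Now fix a deterministic learner, and a Cantor set $\mathcal X_0\subseteq[0,1]$ on which it is Borel. Let $B_n\subseteq(\mathcal X_0\times\mathbb T)^{n+1}$ consist of the tuples $(x_i,y_i)_{i=0}^n$ for which the learner, trained on the last $n$ pairs, has loss $0$ on $(x_0,y_0)$. The sections of $B_n$ in $y_0$ are nowhere dense, so $B_n$ is meager. Let $P$ be an atomless measure on the Cantor set given by Mycielski's theorem. Then $R(\hat f_n)=1$ almost surely for every $n$, while $R^*=0$ by (2.1).

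**Part 2.** Let $\mathcal A=\mathcal Y=\mathbb N^{\mathbb N}$. Put $\ell(a,y)=1$ if $a(k)\le y(k)$ for all large $k$, and $\ell(a,y)=0$ otherwise. The strict sublevel sets are $G_\delta$. Any $\lambda$ is concentrated on a $\sigma$-compact set, all of whose members are eventually below a single $y$. The point mass at $y$ has $L_\lambda=1$ and $L^*=0$, so the loss is not dominated.

Predict the constant $\hat a_n=1+\max_{i\le n}Y_i$, with the maximum taken coordinatewise. A loss on a new label $Y$ requires that $Y$ eventually exceed each $Y_i$ strictly. At most one of $n+1$ sequences can do this to all the others. By exchangeability the expected risk is at most $1/(n+1)$. The risk is nonincreasing in $n$, so it tends to $0$ almost surely.

**Part 3.** List the nonempty compact subsets of $\ell_2$ as $(K_\alpha)_{\alpha<\omega_1}$, and let $r(y)=\min\{\alpha:y\in K_\alpha\}$. The level sets of $r$ are Borel. By tightness, every probability measure is concentrated on countably many of them.

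Predict the compact set $\bigcup_{i\le n}K_{r(Y_i)}$. This rule is constant on products of level sets, so it is universally measurable. Its risk is at most the total mass of the levels not yet observed, which tends to $0$ almost surely. ∎

## Appendix C. Proof of Lemma 6.4

Fix a countable algebra generating the Borel sets of $\mathcal X$. Let $\mathcal S$ be the countable set of functions with finitely many values in $D$ and level sets in this algebra. For every $\mu$, every predictor is an almost everywhere limit of members of $\mathcal S$. List all pairs $(s_j,M_j)$, with $s_j\in\mathcal S$ and $M_j$ a positive integer, so that $M_j\le j$. Put
$$
f_j(x)=\begin{cases}s_j(x)&\text{if }d(s_j(x),g(x))\le M_j,\\ g(x)&\text{otherwise.}\end{cases}
$$

First, $\inf_jR(f_j)=R^*$. To see this, let $f$ have finite risk, fix $M$, and take a sequence in $\mathcal S$ converging to $f$ almost everywhere. The losses of the corresponding predictors with threshold $M$ are bounded by the integrable function $(M+d(g(x),y))^p$. By Fatou's lemma, their risks have limit superior at most
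$$
R(f)+\mathbb E\big[d(g(X),Y)^p\,\mathbf 1[d(f(X),g(X))\ge M]\big].
$$
The last term tends to $0$ as $M\to\infty$.

Next, let $U=1+d(g(X),Y)$ and $V_j=d(f_j(X),Y)^p-d(g(X),Y)^p$. Then $\mathbb EU^p<\infty$, and the mean value theorem gives $|V_j|\le pj^pU^{p-1}$. Set $T_n=n^{1/(4p)}$. Let $f_n^g$ be the first $f_j$ with $j\le\log n$ that minimizes the empirical mean of $V_j\mathbf 1[U\le T_n]$ over the indices in $(n/2,n]$. For $n\le2$, return $g$.

The truncated variables are bounded by $p(\log n)^pn^{1/4}$. By Hoeffding's inequality and the Borel–Cantelli lemma, their empirical means almost surely approach their expectations, uniformly in $j\le\log n$. The truncation changes each expectation by at most $p(\log n)^p\,\mathbb EU^p/T_n$, which tends to $0$. Since $\mathbb EV_j=R(f_j)-R(g)$, we obtain
$$
R(f_n^g)-\min_{j\le\log n}R(f_j)\to0\qquad\text{almost surely,}
$$
and the lemma follows. ∎

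## References

[1] P. L. Bartlett, M. I. Jordan and J. D. McAuliffe. Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.* 101, 2006.

[2] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence* 1, 2019.

[3] D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case.* Academic Press, 1978.

[4] M. Blanchard and P. Jaillet. Universal regression with adversarial responses. *Ann. Statist.* 51, 2023.

[5] O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. *STOC*, 2021. Full version: arXiv:2011.04483.

[6] C. Ciliberto, L. Rosasco and A. Rudi. A general framework for consistent structured prediction with implicit loss embeddings. *J. Mach. Learn. Res.* 21, 2020.

[7] L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *J. Mach. Learn. Res.* 22, 2021.

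[8] S. Hanneke. Learning whenever learning is possible: Universal learning under general stochastic processes. *J. Mach. Learn. Res.* 22, 2021.

[9] S. Hanneke, A. Kontorovich, S. Sabato and R. Weiss. Universal Bayes consistency in metric spaces. *Ann. Statist.* 49, 2021. arXiv:1906.09855.

[10] K. P. Hart. Machine learning and the Continuum Hypothesis. *Nieuw Arch. Wiskd.* 20, 2019.

[11] A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[12] V. G. Pestov. A learning problem whose consistency is equivalent to the non-existence of real-valued measurable cardinals. arXiv:2005.01886, 2020.

[13] L. Schwartz. On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 1965.

[14] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *J. Mach. Learn. Res.* 11, 2010.

[15] S. Solecki. Covering analytic sets by families of closed sets. *J. Symbolic Logic* 59, 1994.

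[16] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.* 5, 1977.

[17] D. Tsir Cohen and A. Kontorovich. Learning with metric losses. *COLT*, 2022.

[18] D. Tsir Cohen, S. Hanneke and A. Kontorovich. Realizable Bayes-consistency for general metric losses. arXiv:2605.03823, 2026.
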